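\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\Code}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\per}{per}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Bayesian Adaptive Data Analysis with Open Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees in adaptive data analysis usually rely on a curator who hides the data and perturbs his answers. In 2016, Elder showed that this is unnecessary when the curator and the analyst share an accurate Dirichlet prior: the exact posterior mean answers exponentially many adaptive queries. We determine how far this extends to other priors, even when the analyst is given the raw data.

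For \emph{every} prior on a universe $\X$, the posterior mean answers $q$ data-dependent queries to within $\eps$, with probability $1-\delta$, at all but $O(\log|\X|\log(q/\delta)/(\delta\eps^4))$ sample sizes. Choosing the sample size at random therefore protects against adaptivity. For large $q$ and $|\X|$, we prove a matching lower bound in all four parameters, against every stopping rule and every way of answering. For every prior that is invariant under relabeling the universe, no sample size is exceptional and the universe size drops out: with high probability the error is $O(n^{-1/3}+\sqrt{\log(q)/n})$. This rate is also tight, and it can be achieved without knowing the prior.
\end{abstract}

\section{Introduction}

A question chosen after looking at a data set is often answered badly by that same data set. Dwork, Feldman, Hardt, Pitassi, Reingold and Roth \cite{DFHPRR} modeled this problem as a game. A curator holds $n$ samples from a distribution $p$ on a universe $\X$. An analyst adaptively asks for the means of $q$ functions $f:\X\to[0,1]$, called statistical queries, and all answers must be accurate to within $\eps$ with probability $1-\delta$. For queries fixed in advance, $n=\Theta(\eps^{-2}\log(q/\delta))$ samples are needed. For adaptive queries, noisy answers allow $n$ to scale with the smaller of $\sqrt q$ and $\sqrt{\log|\X|}$, up to logarithmic factors \cite{DFHPRR,BNSSSU}, and this is unavoidable \cite{HU,SU}. Randomization is necessary too: on a large universe, deterministic curators fail after $\tilde O(n)$ queries \cite{CKMSST}.

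These algorithms offer nothing once the data has been published, as benchmark and scientific data often are. If the analyst knows $p$, a published estimate of $p$ is safe only when it is accurate in total variation, which takes on the order of $|\X|/\eps^2$ samples.

Elder \cite{Challenges} argued that the analyst should not be assumed to know $p$. In his Bayesian model, $p$ is drawn from a prior known to both players. He then proved \cite{Elder} that under a Dirichlet prior, the posterior of every query is $O(1/n)$-subgaussian; Marchal and Arbel \cite{MA} later found the sharp constant. The posterior mean thus achieves the static bound with no obfuscation. This guarantee survives publication of the data, because it holds conditionally on the data. However, Elder also gave priors, based on error-correcting codes, under which the posterior mean fails at a given sample size \cite{Challenges}. Nissim, Stemmer and Tsfadia \cite{NST} proved a computational lower bound in the same model.

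In this paper, we ask how many samples make it safe to publish the data under an arbitrary prior. We show that the failures caused by codes must be rare. For every prior, the posterior mean is accurate at all but
\[O\left(\frac{\log|\X|\cdot\log(q/\delta)}{\delta\eps^4}\right)\]
sample sizes. The curator may draw $n$ at random, publish everything, and leave. The dependence on $q$ is that of the static case, and the dependence on $|\X|$ is exponentially better than for learning $p$. The proof is short, and one might expect it to be wasteful. Our second result is that the whole product, including $\eps^{-4}$ and $\delta^{-1}$, is necessary in the many-query regime. This holds even if the curator watches the data and stops at the most favorable moment.

We then look for a broad class of priors that behave like the Dirichlet prior, with guarantees at every sample size and in every dimension. Symmetry turns out to be enough. If the prior is invariant under relabeling $\X$, then the high-probability sample complexity is, in the worst case,
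\[\Theta\left(\frac1{\eps^3}+\frac{\log q}{\eps^2}\right).\]
This equals the static bound once $\log q\ge1/\eps$. It is achieved both by the posterior mean and by a single estimator that does not depend on the prior.

The closest earlier work on symmetric priors concerns competitive distribution estimation \cite{OS,VV}. There an estimator is compared with an oracle that knows $p$ up to relabeling, and the optimal regret in relative entropy is $n^{-2/3}$ up to logarithmic factors \cite{OS,HNSW}. Our exponent has the same origin. But regret does not measure the oracle's own uncertainty about a data-dependent query, which is what we need to bound. The direct route, estimating the total mass of the symbols seen $k$ times for every $k$, stops at error about $n^{-1/4}$ \cite{AJOS}. We get past it using a permanent inequality of Han and Niles-Weed \cite{HN}, and we lose no logarithmic factors.

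In section \ref{model}, we define the open-data game. We prove the two bounds for arbitrary priors in section \ref{arb} and the two bounds for symmetric priors in section \ref{sym}. In section \ref{disc}, we relate them to subgaussianity and stability, and in section \ref{conc} we list what remains open.

\section{Open Data and Query Accuracy}\label{model}

Throughout, $\X$ is finite and $\log$ is the natural logarithm. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $p(f)$ for $\E_{x\sim p}f(x)$. The distribution $p$ is drawn from a prior, the samples $x_1,x_2,\dotsc$ are drawn independently from $p$, and $\mu_n=\E[p\mid x_1,\dotsc,x_n]$ is the posterior mean.

\begin{defn}An \emph{open curator} draws samples one at a time and stops according to a possibly randomized rule. The analyst, who knows the prior, sees every sample he has drawn and asks $q$ queries. He answers in any way he likes, and \emph{fails} if some answer has error at least $\eps$.\end{defn}

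The analyst can compute $\mu_n$ herself, so she gains nothing from interacting with a curator who answers with it. His failure probability at sample size $n$ is therefore
\[\rho_n=\max_{f_1,\dotsc,f_q}\Pr\Big[\max_{i\le q}|p(f_i)-\mu_n(f_i)|\ge\eps\Big],\]
where the queries $f_i$ are arbitrary functions of $x_1,\dotsc,x_n$. We call $n$ \emph{safe} if $\rho_n\le\delta$. In our lower bounds, the analyst submits all of her queries at once.

Recall that $Z$ is \emph{$\sigma^2$-subgaussian} if $\E e^{\theta Z}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. This implies $\Pr[|Z|\ge t]\le2e^{-t^2/(2\sigma^2)}$, and the least such $\sigma$ satisfies the triangle inequality. For a general prior, subgaussianity holds after a delay.

\begin{lem}\label{delay}If the query $f$ depends only on $x_1,\dotsc,x_n$, then $p(f)-\mu_{n+m}(f)$ is $1/m$-subgaussian.\end{lem}
\begin{proof}Let $a$ be the average of $f$ over $x_{n+1},\dotsc,x_{n+m}$. By Hoeffding's lemma, applied given $p$ and $x_1,\dotsc,x_n$, the variable $a-p(f)$ is $1/(4m)$-subgaussian. Its conditional expectation given $x_1,\dotsc,x_{n+m}$ is $a-\mu_{n+m}(f)$, which is also $1/(4m)$-subgaussian by Jensen's inequality. Now subtract the two.\end{proof}

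\section{Arbitrary Priors on Finite Universes}\label{arb}

Let $\mathcal I=\E\KL(p\|\mu_0)$ be the mutual information between $p$ and one sample. It is at most $\log|\X|$.

\begin{thm}\label{upper}For any prior, any $q\ge1$ and any $\eps,\delta\in(0,1)$, let
\[N_0=\frac{36\,\mathcal I\log(4q/\delta)}{\delta\eps^4}.\]
At most $N_0$ of the sample sizes $0,1,2,\dotsc$ are unsafe. Moreover, if $N\ge N_0$ is a positive integer and $n$ is uniform on $\{0,\dotsc,N-1\}$, the posterior mean fails with probability at most $\delta$.\end{thm}

\begin{thm}\label{lower}There are absolute constants $C,c>0$ with the following property. Let $\eps,\delta\le1/16$, and let the positive integers $q,d$ satisfy
\begin{equation}\label{range}q\ge\Big(\frac d{\eps\delta}\Big)^4,\qquad d\ge C\log\Big(\frac{\log q}{\eps\delta}\Big).\end{equation}
Then there are a prior on a universe of size $2^d$ and an analyst such that every open curator who draws at most $c\,d\log q/(\delta\eps^4)$ samples fails with probability greater than $\delta$.\end{thm}

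Some lower bound on $d$ is needed, since on a tiny universe the curator can simply learn $p$. Under \eqref{range} we have $\log(4q/\delta)\lesssim\log q$, so the two theorems match.

\begin{cor}In the range of Theorem \ref{lower}, the worst-case sample complexity of open curators on a universe of size $2^d$ is $\Theta\big(d\log q/(\delta\eps^4)\big)$.\end{cor}

\subsection{Learning-Theoretic Upper Bound}

Like Elder \cite{Elder}, we follow the posterior mean as more data arrives. An error at time $n$ is soon corrected, and each correction uses up some of $\mathcal I$. The telescoping sum below is the one behind the pinning lemma \cite{Montanari,RT}.

\begin{proof}[Proof of Theorem \ref{upper}]Let $\mathcal I_n=\E\KL(p\|\mu_n)\ge0$. Since $\mu_{n+m}$ is the conditional mean of $p$,
\[\mathcal I_n-\mathcal I_{n+m}=\E\sum_xp(x)\log\frac{\mu_{n+m}(x)}{\mu_n(x)}=\E\KL(\mu_{n+m}\|\mu_n).\]
Take $m=\lceil8\eps^{-2}\log(4q/\delta)\rceil\le9\eps^{-2}\log(4q/\delta)$, and fix the analyst's strategy at time $n$. By Lemma \ref{delay} and a union bound, $\mu_{n+m}$ answers all of her queries to within $\eps/2$, except with probability $\delta/2$. If it does so and $\mu_n$ fails, then $\TV(\mu_{n+m},\mu_n)\ge\eps/2$. The inequalities of Pinsker and Markov give
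\[\rho_n\le\frac\delta2+\frac2{\eps^2}(\mathcal I_n-\mathcal I_{n+m}).\]
The sequence $\mathcal I_n$ is nonincreasing, so summing over $n$ yields
\[\sum_{n\ge0}\Big(\rho_n-\frac\delta2\Big)_+\le\frac{2m\mathcal I}{\eps^2}\le\frac\delta2N_0.\]
Both claims follow.\end{proof}

\subsection{Probabilistic Lower Bound}

We need a prior under which, at every moment, many facts about $p$ are just about to become clear. We first build one on an enormous universe, and then shrink the universe. Set
\[b=8\eps,\quad K=\Big\lfloor\frac{d\log2}{8b^2}\Big\rfloor,\quad A=\Big\lfloor\frac{\log_2q}8\Big\rfloor,\quad H=2\Big\lfloor\frac{KA}{2^{13}\delta}\Big\rfloor,\quad N=\Big\lfloor\frac H{8b^2}\Big\rfloor.\]
Condition \eqref{range} forces $d\ge C$. If $C$ is large enough, it follows that $N\gtrsim d\log q/(\delta\eps^4)$ and
\begin{equation}\label{sizes}d/4\le K\le\sqrt q,\qquad12\le A\le H/2,\qquad\max\{K,H,N,1/\eps,1/\delta\}\le2^{d/10^4}.\end{equation}

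In the \emph{feature model}, a data point is a vector of $\pm1$ features, divided into $K$ blocks. Each block has levels $l=1,\dotsc,H$, and level $l$ contains $2^l$ features. Independently in each block $j$, the prior picks a uniform level and then a uniform feature $s_j$ in that level. Given $s=(s_1,\dotsc,s_K)$, all features are independent. The $K$ \emph{biased} features $s_j$ have mean $b$, and the others have mean zero.

\begin{lem}\label{features}In the feature model with $n\le N$ samples, the analyst can select at most $q$ features so that the following holds, except with probability $e^{-K/128}$ over the samples. Every classification of the selected features as biased or unbiased contains a mistake with posterior probability at least $2\delta$.\end{lem}

We postpone the proof and first deduce the theorem. The universe will be a random subset of the feature vectors. This is the soft covering idea from information theory \cite{HV}; Lyu and Talwar \cite{LT} use tilted distributions on a random universe for lower bounds in the frequentist model.

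\begin{proof}[Proof of Theorem \ref{lower}]The density of a feature vector $\omega$ relative to the uniform distribution is $\ell_s(\omega)=\prod_j(1+b\,\omega(s_j))$. Put $M=2^d$ and $\eta=M^{-1/16}$. For uniform $\omega$, we have $\E\ell_s=1$ and $\E\ell_s^2=(1+b^2)^K\le M^{1/8}$.

Draw a public \emph{table} of independent uniform feature vectors $\omega_1,\dotsc,\omega_M$. It defines a prior on the universe $[M]$: draw $s$ as before, and let
\[p_s(a)=\frac{\ell_s(\omega_a)}{MZ_s},\qquad Z_s=\frac1M\sum_a\ell_s(\omega_a).\]
On seeing samples $a_1,\dotsc,a_n$, the analyst applies Lemma \ref{features} to $\omega_{a_1},\dotsc,\omega_{a_n}$. For each selected feature $v$, she asks the query $a\mapsto\one[\omega_a(v)=1]$. We say that the curator classifies $v$ as biased if his answer is at least $1/2+b/4$. Choose any open curator for each table, drawing $\tau\le N$ samples. It suffices to show that the failure probability, averaged over tables, exceeds $\delta$.

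\emph{The true answers are preserved.} Let $G$ be the event that
\[\Big|\frac1M\sum_a\ell_s(\omega_a)\chi(\omega_a)-\E_\omega[\ell_s\chi]\Big|\le3\eta\]
whenever $\chi$ is a feature or the constant $1$. Split $\ell_s$ according to whether it exceeds $M^{1/4}$. The large part has mean at most $M^{1/8}/M^{1/4}=\eta^2$, so its average over the table exceeds $\eta$ with probability at most $\eta$. For the small part and each $\chi$, Hoeffding's inequality bounds the probability of a deviation of $\eta$ by $2\exp(-M^{3/8}/2)$. There are at most $K2^{H+1}$ choices of $\chi$, so \eqref{sizes} gives $\Pr[G^c]\le2\eta$.

On $G$, each true answer is within $6\eta\le\eps$ of its value in the feature model, which is $1/2$ or $1/2+b/2$. Since $b/4=2\eps$, a misclassification on $G$ is a failure.

\emph{The experiment is preserved.} For $n\le N$, let $R_n$ be the joint law of $s$, the table and $a_1,\dotsc,a_n$. Define a second law $R_n'$ as follows. Draw $s$, and draw distinct $a_1,\dotsc,a_n$ uniformly. Fill these rows of the table with samples from the feature model, and fill the other rows uniformly.

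Relative to the prior on $s$, a uniform table and independent uniform indices, $R_n$ has density $Z_s^{-n}\prod_t\ell_s(\omega_{a_t})$. When the indices are distinct, $R'_n$ has density at least $\prod_t\ell_s(\omega_{a_t})$. On $G$ we have $Z_s^n\ge1-3N\eta$. The $R_n$-probability that $G$ holds and an index repeats is at most $\binom n2\cdot4M^{-7/8}$. Hence
\[\TV(R_n,R'_n)\le3N\eta+2\eta+2N^2M^{-7/8}\le7N^2\eta=:\xi.\]

Under $R'_n$, the posterior of $s$ given the table and the indices is exactly that of the feature model. The event $\tau=n$ and the answers given then depend only on the table, the indices and the curator's coins. By Lemma \ref{features},
\begin{align*}
\Pr[\tau=n,\text{ misclassification}]&\ge2\delta\big(R'_n[\tau=n]-e^{-K/128}\big)-\xi\\
&\ge2\delta\Pr[\tau=n]-2\xi-e^{-K/128}.
\end{align*}
Summing over $n$ and removing $G^c$, the failure probability is at least $2\delta-(N+1)(2\xi+e^{-K/128})-2\eta$. By \eqref{sizes}, this exceeds $\delta$ when $C$ is large.\end{proof}

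\begin{proof}[Proof of Lemma \ref{features}]Consider one block. Give a feature $v$ at level $l$ the weight $y_v=2^{-l}\Lambda_v$, where $\Lambda_v=\prod_{t\le n}(1+b\,x_t(v))$, and let $Y=\sum_vy_v$. The posterior probability that $v$ is biased is $y_v/Y$. The block's data has density $Y/H$ relative to the law $P_0$ under which no feature is biased.

Under $P_0$, the $\Lambda_v$ are independent copies of a variable $\Lambda$ with $\E_0\Lambda=1$ and $\E_0\Lambda^2=(1+b^2)^n\le e^{H/8}$. Say that $v$ is in \emph{band} $a$ if $2^{-a-1}<y_v\le2^{-a}$. The expected total weight of band $a$ is
\[\sum_{l=1}^H\E_0\big[\Lambda\one[2^{l-a-1}<\Lambda\le2^{l-a}]\big]=\E_0\big[\Lambda\one[2^{-a}<\Lambda\le2^{H-a}]\big].\]
This is at most $1$. For $2\le a\le H/2$, it is at least $1-2^{-a}-e^{H/8}2^{a-H}\ge1/2$. So these bands all have about the same weight, whatever $n$ is.

For $12\le B\le H/2$, let $Y_B$ be the total weight of bands $2,\dotsc,B$. It is a sum of independent terms, with mean in $[(B-1)/2,B-1]$ and variance at most $\sum_{a\ge2}2^{-a}=1/2$. By Chebyshev's inequality, $B/4\le Y_B\le2B$ with $P_0$-probability at least $0.9$. By Markov's inequality, $Y\le4H$ with $P_0$-probability at least $3/4$.

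Call the block \emph{ready} if $A/4\le Y_A\le2A$ and $H/8\le Y\le4H$. Taking $B=A$ and $B=H/2$ shows that this has $P_0$-probability at least $1/2$. The density $Y/H$ is then at least $1/8$, so the true probability is at least $1/16$. The blocks are independent, so by a Chernoff bound at least $K/32$ of them are ready, except with probability $e^{-K/128}$.

In each ready block, the analyst selects all features in bands $2,\dotsc,A$. There are at most $2A\cdot2^{A+1}\le\sqrt q$ of them, and hence at most $q$ in all. A classification is consistent with at most one of them being the biased feature. Each has weight at most $1/4$, so the classification is wrong on this block with posterior probability at least $(Y_A-1/4)/Y\ge A/(32H)$. The blocks are also independent under the posterior. The posterior probability of a mistake is thus at least
\[1-\exp\Big(-\frac K{32}\cdot\frac A{32H}\Big)\ge1-e^{-4\delta}\ge2\delta.\qedhere\]\end{proof}

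\section{Symmetric Priors on Categorical Random Variables}\label{sym}

\begin{defn}A prior is \emph{symmetric} if it is invariant under all permutations of $\X$.\end{defn}

Examples include symmetric Dirichlet priors, their mixtures over an unknown concentration or support size, and any fixed distribution with its labels shuffled. The analyst may know everything about $p$ except which symbol is which.

\begin{thm}\label{symupper}There are an absolute constant $C$ and an estimator $\hat p$, depending only on $\X$ and the $n$ samples, with the following property. For every symmetric prior and all queries $f_1,\dotsc,f_q$ chosen after seeing the samples, with probability at least $1-C\exp(-n^{1/12})$,
\[\max_{i\le q}|p(f_i)-\hat p(f_i)|\le C\Big(n^{-1/3}+\sqrt{\frac{\log q}n}\Big).\]
The same holds with the posterior mean $\mu_n$ in place of $\hat p$.\end{thm}

\begin{thm}\label{symlower}There is an absolute constant $c>0$ such that for every large $n$, some symmetric prior admits a single data-dependent query on which every curator with exactly $n$ samples errs by at least $cn^{-1/3}$, with probability at least $cn^{-1/3}$.\end{thm}

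Together with the usual static lower bound, which we check for symmetric priors in Proposition \ref{cube}, these give the sample complexity.

\begin{cor}\label{symcor}Let $\eps$ be sufficiently small and $\exp(-\eps^{-1/4})\le\delta<\eps$. The least $n_0$ such that every $n\ge n_0$ is safe, for every symmetric prior on every finite universe, is $\Theta(\eps^{-3}+\eps^{-2}\log q)$.\end{cor}

Every symmetric prior is a mixture of \emph{shuffled} priors. In such a prior, we fix $\lambda_1,\dotsc,\lambda_D\ge0$ with sum $n$, where $D=|\X|$, draw a uniform bijection $\sigma:\X\to[D]$, and set $np(x)=\lambda_{\sigma(x)}$. Let $N_x$ be the number of samples equal to $x$. The order of the samples can be generated from the counts using independent coins, so we may assume that the queries depend only on the counts.

In the \emph{Poisson model}, the counts are instead independent $\Poi(np(x))$ variables given $\sigma$. Conditioning on $\sum_xN_x=n$, an event of probability at least $1/(e\sqrt n)$, recovers the true model. Define
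\[\pi_k(t)=\frac{e^{-t}t^k}{k!},\qquad\phi(k)=\sum_i\pi_k(\lambda_i),\qquad g(k)=\frac{\sum_i\lambda_i\pi_k(\lambda_i)}{\phi(k)}=\frac{(k+1)\phi(k+1)}{\phi(k)}.\]
This is the rule of Robbins \cite{Robbins} for estimating $np(x)$ from $N_x$. It is positive, and it is nondecreasing by the Cauchy--Schwarz inequality. We will show that it answers every query well and that it can be learned. Both statements concern the true model with any shuffled prior.

\begin{prop}\label{oracle}Let $n^{1/3}\le L\le n$, and let $f$ be any query depending on the counts. Except with probability $e^{-L}$,
\[\Big|\sum_xf(x)\big(np(x)-g(N_x)\big)\Big|\lesssim\sqrt{nL}.\]\end{prop}

\begin{prop}\label{learn}There is a positive function $\hat g$, computed from the counts alone, such that $\sum_x|\hat g(N_x)-g(N_x)|\lesssim n^{2/3}$, except with probability $O(\exp(-2n^{1/12}))$.\end{prop}

\begin{proof}[Proof of Theorem \ref{symupper}]Let $\hat p$ be the distribution with $\hat p(x)$ proportional to $\hat g(N_x)$. For the first claim, it suffices to consider a shuffled prior. Let $L=n^{1/3}+\log q$. If $L>n$, the claim is trivial. Otherwise, apply Proposition \ref{oracle} to each query, take a union bound, and replace $g$ by $\hat g$ using Proposition \ref{learn}. The same argument with $f=1$ and $L=n^{1/3}$ gives $|\sum_x\hat g(N_x)-n|\lesssim n^{2/3}$, so normalizing costs only $O(n^{-1/3})$. This proves the claim for $\hat p$, with exceptional probability $O(\exp(-2n^{1/12}))$.

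For any symmetric prior, now apply this to the single query $f(x)=\one[\mu_n(x)>\hat p(x)]$, and let $\mathcal B$ be the exceptional event. Then
\[\TV(\mu_n,\hat p)=\E[p(f)-\hat p(f)\mid\text{data}]\lesssim n^{-1/3}+\Pr[\mathcal B\mid\text{data}].\]
By Markov's inequality, the last term exceeds $n^{-1/3}$ with probability $O(\exp(-n^{1/12}))$.\end{proof}

\subsection{Concentration under a Shuffled Prior}

If the values $np(x)$ were drawn independently from the list $\lambda$, the posterior would be a product and concentration would be easy. A shuffled list can be very far from independent. We will show that it becomes close enough once its entries are randomly rounded.

If $np(x)=t$ and $j=\lfloor\sqrt t\rfloor$, draw $B_x\in\{j^2,(j+2)^2\}$ with mean $t$, independently of everything else given $\sigma$. Then $B_x=j^2$ with probability at least $1/2$, and
\begin{equation}\label{round}\E e^{u(B_x-t)}\le e^{8u^2t}\qquad\text{for }|u|\le1/4.\end{equation}
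For $j\ge1$ this is Hoeffding's lemma. For $j=0$, the left side is at most $\exp(\frac t4(e^{4u}-1-4u))$.

Let $P_i$ be the law of the triple $(j,B_x,N_x)$ in the Poisson model when $t=\lambda_i$. Let $P$ be the joint law of all $D$ triples, averaged over $\sigma$. Let $Q$ be the law of $D$ independent draws from $\frac1D\sum_iP_i$.

\begin{lem}\label{chi}We have $\sum_yP(y)^2/Q(y)\le\exp(O(n^{1/3}))$.\end{lem}

\begin{proof}[Proof of Proposition \ref{oracle}]Let $\theta=\pm\frac1{50}\sqrt{L/n}$ and $a=50\theta^2\le|\theta|$. By \eqref{round}, applied given $\sigma$ and the counts, $|\sum_xf(x)(np(x)-B_x)|\lesssim\sqrt{nL}$ except with probability $e^{-L}/2$. It remains to bound $S=\sum_xf(x)(B_x-g(N_x))$.

Under $Q$, given the counts, $f$ is fixed and the $B_x$ are independent with means $g(N_x)$. Dropping the subscript $x$, we have
\[\E_Q[e^{\theta f(x)(B-g(N))}\mid\text{counts}]\le\E_Q[e^{\theta(B-g(N))}\mid N]\le\E_Q[\cosh(2\theta(B-N))\mid N].\]
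The first step holds because $0\le f(x)\le1$ and $B-g(N)$ is centered. The second uses $e^{u-v}\le(e^{2u}+e^{-2v})/2$, followed by Jensen's inequality for $g(N)-N=\E_Q[B-N\mid N]$. Under $P_i$, with $z=\mp2\theta-a$, \eqref{round} gives
\[\E e^{\pm2\theta(B-N)-aN}\le\exp\big(\lambda_i(32\theta^2+e^z-1-z-a)\big)\le1,\]
since $e^z-1-z\le z^2\le9\theta^2$. Multiplying over $x$, we obtain $\E_Q\exp(\theta S-a\sum_xN_x)\le1$.

By Markov's inequality, Cauchy--Schwarz and Lemma \ref{chi},
\[P\Big[\theta S-a\sum_xN_x\ge C'L\Big]\le\exp\big(O(n^{1/3})-C'L/2\big).\]
For a large constant $C'$, this is at most $e^{-L}/(4e\sqrt n)$. Condition on $\sum_xN_x=n$, note that $an\le L$, and use both signs of $\theta$. We get $|S|\lesssim L/|\theta|\lesssim\sqrt{nL}$, except with probability $e^{-L}/2$.\end{proof}

\begin{proof}[Proof of Lemma \ref{chi}]We apply the method of Han and Niles-Weed \cite{HN} block by block. Let
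\[A_{il}=\sum_y\frac{P_i(y)P_l(y)}{\sum_hP_h(y)}.\]
Expanding the square over pairs of bijections shows that the sum in the lemma equals $(D^D/D!)\per A$. The matrix $A$ is positive semidefinite and doubly stochastic. It is also block diagonal, with a block of size $m_j=|\{i:\lfloor\sqrt{\lambda_i}\rfloor=j\}|$ for each $j$.

Consider a block $A'$ of size $m\ge1$, with eigenvalues $1=\nu_1\ge\dotsb\ge\nu_m\ge0$. Since $\sum_k|\pi_k'(t)|=\E|\Poi(t)-t|/t\le t^{-1/2}$, its trace is at most
\[\sum_y\max_iP_i(y)\le2\sum_k\max_{j^2\le t\le(j+1)^2}\pi_k(t)\le2\Big(1+\int_{j^2}^{(j+1)^2}t^{-1/2}\,dt\Big)=6,\]
where $i$ ranges over the block. For $i,l$ in the block, Cauchy--Schwarz gives
\[mA_{il}\ge\Big(\sum_y\sqrt{P_i(y)P_l(y)}\Big)^2\ge\frac14e^{-(\sqrt{\lambda_i}-\sqrt{\lambda_l})^2}\ge\frac1{11}.\]
Hence $\nu_l\le10/11$ for $l\ge2$, and $\prod_{l\ge2}(1-\nu_l)^{-1}\le\exp(11\sum_{l\ge2}\nu_l)\le e^{55}$.

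Let $(\zeta_i)$ be a circularly symmetric complex Gaussian vector with covariance $A'$. Then $\sum_i|\zeta_i|^2$ is distributed as $\sum_l\nu_lE_l$, where the $E_l$ are independent standard exponentials. Wick's formula and AM-GM give
\[\per A'=\E\prod_i|\zeta_i|^2\le\E\Big(\frac1m\sum_l\nu_lE_l\Big)^m=\frac{m!}{m^m}\sum_{k_1+\dotsb+k_m=m}\prod_l\nu_l^{k_l}\le\frac{m!}{m^m}e^{55}.\]

The function $\alpha(m)=m!e^m/m^m$ is increasing, with $\alpha(0)=1$ and $\alpha(m)\le e\sqrt m$ for $m\ge1$. Multiplying over the blocks and using $\alpha(m_0)\le\alpha(D)$,
\[\log\Big(\frac{D^D}{D!}\per A\Big)\lesssim1+\sum_{j\ge1:\,m_j\ge1}(1+\log m_j).\]
Let $J=\lceil n^{1/3}\rceil$. We have $1+\log m_j\le j^2m_j/J^2+2\log(J/j)$ and $\sum_jj^2m_j\le n$. The last sum is therefore at most $n/J^2+2\sum_{j\le J}\log(J/j)\le3J$.\end{proof}

\subsection{Learning the Rule from the Counts}

We will fit $\lambda$ to the observed counts and use a clipped version of the fitted rule. Keep $J=\lceil n^{1/3}\rceil$. For $1\le j\le J$, define two integer intervals and a weight:
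\[I_j=[(j-1)^2,\,j^2),\qquad W_j=[(j-1)^2,\,j^2+9j],\qquad w_j=(J/j)^{1/8}.\]
Note that $j-1\le\sqrt k\le j+5$ for $k\in W_j$, and that $\sum_jw_j^4\le2J$. Let $T(k)=jw_j$ for $k\in I_j$, and $T(k)=0$ for $k\ge J^2$. Let $\bar g(k)$ be the point of $[k-T(k),k+T(k)]$ nearest to $g(k)$. Finally, for functions on the nonnegative integers, write $\Delta E(k)=E(k+1)-E(k)$, and put
\[F(k)=\sum_{l\ge k}\phi(l),\qquad\hat F(k)=|\{x:N_x\ge k\}|,\qquad\|E\|=\sum_{j\le J}jw_j^2\max_{W_j}|E|.\]

For another nonnegative vector $\lambda'$ of length $D$ and sum $n$, we write $\phi',F',\bar g'$ for the corresponding objects. Our estimator chooses $\lambda'$ to minimize $\|\hat F-F'\|$, and outputs $\hat g=\bar g'$. Its analysis needs one probabilistic and one deterministic lemma.

\begin{lem}\label{noise}Let $Z_1=\|\hat F-F\|$ and $Z_2=\sum_x(|N_x-np(x)|-T(N_x))_+$. Then $Z_1+Z_2\lesssim n^{2/3}$, except with probability $O(\exp(-2n^{1/12}))$.\end{lem}

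\begin{lem}\label{stable}For every such $\lambda'$, we have $\sum_k\phi(k)|\bar g(k)-\bar g'(k)|\lesssim\|F-F'\|+n/J$.\end{lem}

\begin{proof}[Proof of Proposition \ref{learn}]Apply Proposition \ref{oracle} with $L=n^{1/3}$ to the query $f(x)=\one[g(N_x)>\bar g(N_x)]$. This gives
\[\sum_x\big(g(N_x)-\bar g(N_x)\big)_+=\sum_xf(x)\big(g(N_x)-np(x)\big)+\sum_xf(x)\big(np(x)-N_x-T(N_x)\big)\lesssim n^{2/3}+Z_2.\]
The negative part is bounded in the same way.

It remains to bound $\sum_xv(N_x)$, where $v=|\bar g-\bar g'|$ vanishes from $J^2$ onward. On $I_j$, both $\bar g$ and $\bar g'$ are nondecreasing, with values in a common interval of length $O(jw_j)$. So the maximum and the total variation of $v$ on $I_j$ are $O(jw_j)$. Summation by parts on each $I_j$ yields
\[\sum_xv(N_x)-\sum_k\phi(k)v(k)=-\sum_kv(k)\Delta(\hat F-F)(k)\lesssim Z_1.\]
By the choice of $\lambda'$, we have $\|F-F'\|\le2Z_1$. Lemmas \ref{noise} and \ref{stable} now finish the proof.\end{proof}

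\begin{proof}[Proof of Lemma \ref{noise}]Work in the Poisson model, and index the counts so that $N_i\sim\Poi(\lambda_i)$. Let $N_i^*$ be independent copies. Define
\[\kappa_i=\Big(|N_i-N_i^*|+\sqrt{\max(N_i,N_i^*)}\Big)\one[N_i\ne N_i^*].\]
Then
\begin{equation}\label{kappa}\E\big[\kappa_i^2e^{\kappa_i/\sqrt n}\big]\lesssim\lambda_i.\end{equation}
For $\lambda_i\le1$, this follows from $\kappa_i\le2(N_i+N_i^*)$. For $1\le\lambda_i\le n$, it holds because each exponential moment of $\kappa_i/\sqrt{\lambda_i}$ is bounded uniformly in $\lambda_i$.

Let $A_j$ be the set of $i$ for which $\one[N_i\ge k]\ne\one[N_i^*\ge k]$ at some $k\in W_j$. If these two counts are $u<u'$, then $i\in A_j$ requires $\sqrt u-5\le j\le\sqrt{u'}+1$. Therefore
\begin{equation}\label{active}\sum_{j:\,i\in A_j}j\lesssim\sqrt{u'}\,\big(1+\sqrt{u'}-\sqrt u\big)\le\kappa_i.\end{equation}

We first bound the means. By symmetrization with independent signs $\xi_i$,
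\[\E\max_{W_j}|\hat F-F|^2\le\E\max_{k\in W_j}\Big|\sum_{i\in A_j}\xi_i\big(\one[N_i\ge k]-\one[N_i^*\ge k]\big)\Big|^2\le16\,\E|A_j|.\]
The last step is Doob's inequality: as $k$ varies, $\sum_{i\in A_j}\xi_i\one[N_i\ge k]$ runs through partial sums of a simple random walk, and likewise for $N_i^*$. By \eqref{active} and \eqref{kappa}, $\sum_jj^2\E|A_j|\lesssim\sum_i\E\kappa_i^2\lesssim n$. Cauchy--Schwarz and $\sum_jw_j^4\le2J$ then give $\E Z_1\lesssim\sqrt{nJ}$.

For $Z_2$, let $N\sim\Poi(t)$. If $N<J^2$, then $T(N)^8\ge J(N+1)^{7/2}$. Since $(y-T)_+\le y^9/T^8$,
\[\E\big(|N-t|-T(N)\big)_+\le\frac1J\,\E\frac{|N-t|^9}{(N+1)^{7/2}}+\sqrt{t\Pr[N\ge J^2]}\lesssim\frac tJ.\]
Here the second term is bounded by Markov's inequality. For the first, use $\E|N-t|^9\lesssim t$ when $t\le1$. When $t\ge1$, use Cauchy--Schwarz with $\E|N-t|^{18}\lesssim t^9$ and $\E(N+1)^{-7}\lesssim t^{-7}$. Thus $\E Z_2\lesssim n/J$, and $Z=Z_1+Z_2$ has mean $O(n^{2/3})$.

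Now replace $N_i$ by $N_i^*$. By \eqref{active} and $T(k)\le w_1(\sqrt k+1)$, this changes $Z$ by at most $R\kappa_i$, where $R=O(w_1^2)=O(n^{1/12})$. Let $d_i$ be the increments of the Doob martingale of $Z/(R\sqrt n)$. The function $y^2e^{|y|}$ is convex and bounds $e^y-1-y$. By Jensen's inequality and \eqref{kappa},
\[\E[e^{d_i}\mid N_1,\dotsc,N_{i-1}]\le1+O(\lambda_i/n).\]
So $\E\exp((Z-\E Z)/(R\sqrt n))\lesssim1$. It follows that $Z\le\E Z+3R\sqrt n\cdot n^{1/12}\lesssim n^{2/3}$, except with probability $O(\exp(-3n^{1/12}))$. Returning to the true model multiplies this probability by at most $e\sqrt n$.\end{proof}

\begin{proof}[Proof of Lemma \ref{stable}]Let $E=F-F'$, so that $\phi-\phi'=-\Delta E$. Let
\[U(k)=\phi(k)(g(k)-k)=(k+1)\Delta\phi(k)+\phi(k),\]
and define $U'$ likewise. The number $\phi(k)(\bar g(k)-k)$ is $U(k)$ clipped to $[-T(k)\phi(k),T(k)\phi(k)]$. Hence on $I_j$,
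\begin{equation}\label{pointwise}\phi\,|\bar g-\bar g'|\le|U-U'|+2T|\phi-\phi'|\lesssim j^2|\Delta^2E|+jw_j|\Delta E|.\end{equation}

We bound these differences by interpolation. Put $\alpha_j=\max_{W_j}|E|$ and $\beta_j=\max_{W_j}|\Delta^{10}E|$. We claim that for $k\in I_j$ and $r\in\{1,2\}$,
\begin{equation}\label{interp}|\Delta^rE(k)|\lesssim(w_j/j)^r\alpha_j+(j/w_j)^{10-r}\beta_j.\end{equation}
This is immediate if $j<w_j$. Otherwise, let $h=\lfloor j/w_j\rfloor$ and $V(t)=\sum_{l=0}^9\binom tl\Delta^lE(k)$. Newton's formula gives $|E(k+t)-V(t)|\le\binom t{10}\beta_j$ for integers $0\le t\le9h$. So $|V|\lesssim\alpha_j+h^{10}\beta_j$ at the ten points $0,h,\dotsc,9h$. By Lagrange interpolation, $|V^{(r)}|\lesssim h^{-r}(\alpha_j+h^{10}\beta_j)$ on $[0,9h]$. Since $\Delta^rE(k)=\Delta^rV(0)$ is an average of $V^{(r)}$ over $[0,r]$, \eqref{interp} follows.

Substitute \eqref{interp} into \eqref{pointwise}, and use $|I_j|\le2j$ and $w_j^8=J/j$:
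\[\sum_k\phi\,|\bar g-\bar g'|\lesssim\sum_jjw_j^2\alpha_j+\frac1J\sum_jj^{12}\beta_j.\]
The first sum is $\|E\|$, so it remains to show $\sum_jj^{12}\beta_j\lesssim n$. This sum is $\mathcal S(\phi-\phi')$, for the seminorm $\mathcal S(\psi)=\sum_jj^{12}\max_{W_j}|\Delta^9\psi|$. Write $\pi(t)$ for the sequence $(\pi_k(t))_k$. As $\lambda$ and $\lambda'$ have the same length, it suffices to prove $\mathcal S(\pi(t)-\pi(0))\lesssim t$ for all $t\ge0$.

The bound $\mathcal S(\psi)\lesssim\sum_k(k+1)^6|\psi(k)|$ handles $t\le1$, and also shows $\mathcal S(\pi(0))\lesssim1$. For $t\ge1$, note that $\Delta^9\pi_k(t)$ is the coefficient of $z^{k+9}$ in $(1-z)^9e^{t(z-1)}$. Apply Cauchy's formula on the circle $z=e^{y+iu}$, where $y=\pm t^{-1/2}$ has the sign of $k-t$. There $|1-z|\lesssim t^{-1/2}+|u|$ and $|e^{t(z-1)}|\le\exp(ty+1-ctu^2)$ for an absolute $c>0$. Consequently
\[|\Delta^9\pi_k(t)|\lesssim t^{-5}e^{-|k-t|/\sqrt t}\le t^{-5}e^{-|\sqrt k-\sqrt t|},\]
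and $\mathcal S(\pi(t))\lesssim t^{-5}\sum_jj^{12}e^{-|j-\sqrt t|}\lesssim t$.\end{proof}

\subsection{Lower Bound from the Runner-Up}

Elder's attack in \cite{Challenges} uses codes to leave the posterior divided between a few distant hypotheses. The next lemma produces such a situation from any hard identification problem. We rank hypotheses by the likelihood of the data, breaking ties in a fixed order.

\begin{lem}\label{runner}Let $s$ be uniform on a finite set $\Code$ of hypotheses. Suppose that $s$ fails to rank first with probability at least $1/2$. Then there is $\Code'\subseteq\Code$ such that, when $s$ is uniform on $\Code'$, it ranks exactly second in $\Code'$ with probability at least $1/(4\log(2|\Code|))$.\end{lem}
\begin{proof}Let $R$ be the rank of $s$ in $\Code$. Form $\Code'$ from $s$ by adding each other hypothesis independently with probability $t$. Given $\Code'$, the truth is uniform on it. It ranks second with probability $h(t)=\E[(R-1)t(1-t)^{R-2}\one[R\ge2]]$, and
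\[\int_{1/(2|\Code|)}^1h(t)\,\frac{dt}t=\E\Big[\Big(1-\frac1{2|\Code|}\Big)^{R-1}\one[R\ge2]\Big]\ge\frac14.\]
So some $t$, and then some $\Code'$, achieves the bound.\end{proof}

For even $D$, fix a code $\Code\subseteq\{\pm1\}^D$ of vectors with sum zero, with pairwise Hamming distances at least $D/4$ and $e^{D/16}\le|\Code|\le2^{D/2}$. Such a code is obtained by mapping $v\mapsto(v,-v)$ on a Gilbert--Varshamov code of length $D/2$. For distinct codewords $s^1,s^2$, the set $\{j:s^1_j>s^2_j\}$ has size at least $D/8$.

\begin{proof}[Proof of Theorem \ref{symlower}]Let $D=2\lfloor c_0n^{1/3}\rfloor$ for a small constant $c_0$. For $s\in\Code$ and $j\le D$, set
\[a_j=\frac nD+\frac n{D^2}\Big(j-\frac{D+1}2\Big),\qquad\beta=\frac1{12}\sqrt{\frac nD},\qquad\lambda_j^s=a_j+\beta s_j.\]
The $\lambda_j^s$ are positive and sum to $n$. They increase in $j$, with gaps at least $n/(2D^2)$. Let hypothesis $s$ be the shuffled prior of $\lambda^s$. Even if the shuffle is revealed, the mutual information between $s$ and the data is at most $\sum_j\beta^2/a_j\le D/72$. By Fano's inequality, Lemma \ref{runner} applies for large $n$. Our symmetric prior is the uniform mixture over the resulting $\Code'$.

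The analyst finds the top two hypotheses $s^1,s^2\in\Code'$ and sets $S=\{j:s_j^1>s_j^2\}$. She lists the symbols as $z_1,\dotsc,z_D$ in increasing order of count, and asks for the probability of $\{z_j:j\in S\}$. Let $v(s)=\frac1n\sum_{j\in S}\lambda_j^s$. Since $v(s^1)-v(s^2)\ge\beta D/(4n)$, any answer is at least $\beta D/(8n)$ away from one of these two values. The corresponding hypothesis has at least the posterior probability of $s^2$. Hence, for the true $s$,
\[\Pr\big[|\text{answer}-v(s)|\ge\beta D/(8n)\big]\ge\Pr[s=s^2]\ge\frac1{4D}.\]

It remains to compare $v(s)$ with the true answer. Let $V=\sum_x(N_x-np(x))^2$. Sorting does not increase Euclidean distance, so the triangle inequality gives $\sum_j(np(z_j)-\lambda_j^s)^2\le4V$. Each nonzero difference in this sum has size at least $n/(2D^2)$. Thus $\sum_j|np(z_j)-\lambda_j^s|\le8D^2V/n$. If $V\le2n$, the true answer is within $16D^2/n$ of $v(s)$, and this is at most $\beta D/(16n)$ for small $c_0$.

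In the Poisson model, given $p$, the variable $DV/n$ has mean $D$ and is a sum of $D$ independent terms with bounded eighth moments. Its eighth central moment is $O(D^4)$, so $\Pr[V>2n]\lesssim D^{-4}$. In the true model this probability is $O(\sqrt nD^{-4})=o(1/D)$. The curator therefore errs by at least $\beta D/(16n)\gtrsim n^{-1/3}$ with probability at least $1/(8D)$.\end{proof}

The same code gives two simpler bounds. The first supplies the term $\eps^{-2}\log q$ in Corollary \ref{symcor}, by taking the largest even $D\le\log_2q$. For bounded $q$, that term is dominated by $\eps^{-3}$.

\begin{prop}\label{cube}Let $D=|\X|$ be even and large, let $\eps\le1/8$, and let $n\le cD/\eps^2$ for a small absolute constant $c$. Consider curators with exactly $n$ samples.
\begin{enumerate}
\item Under some symmetric prior, every curator fails on the $2^D$ indicator queries with probability at least $1/2$.
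\item Under some prior, every curator fails on one data-dependent query with probability at least $1/(4D)$.
\end{enumerate}\end{prop}
\begin{proof}Let $p_s(j)=(1+8\eps s_j)/D$ for $s\in\Code$. Two such distributions differ by at least $2\eps$ on the set $\{j:s_j^1>s_j^2\}$. The samples carry information at most $64n\eps^2$ about $s$, so by Fano's inequality every decoder errs with probability at least $1/2$. For the first claim, shuffle the labels and reveal the shuffle to the curator; accurate answers would identify $s$. For the second, take the prior from Lemma \ref{runner} and ask for the set separating the top two hypotheses.\end{proof}

\section{Discussion}\label{disc}

\subsection{What Remains of Subgaussianity}

Subgaussian posteriors give a sample complexity logarithmic in both $q$ and $1/\delta$. For general priors, Theorem \ref{lower} shows that these two parameters behave very differently. The following description explains how this is possible.

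Fix a safe $n$ and the data. As long as some query fails on a set of remaining posterior mass greater than $1/q$, delete that set. This stops after fewer than $q$ steps. The analyst could have asked all the queries used, so the expected deleted mass is at most $\delta$. On what remains, \emph{every} query fails with mass at most $1/q$, where $q$ may be exponentially large. Thus at a typical sample size, every posterior has exponentially small tails after a small part of it is removed. By Theorem \ref{lower}, that part cannot in general be made exponentially small.

\subsection{Stability of the Posterior Mean}

Elder \cite{Elder} showed that if each new sample moves the posterior mean by $O(1/n)$, then the static bound holds. Theorem \ref{upper} uses a weaker kind of stability that needs no assumption: the total expected movement, measured in relative entropy, is at most $\mathcal I$. This bounds the number of unsafe sample sizes but does not locate them. For small $\delta$, the second part of Proposition \ref{cube} shows that one can be placed anywhere up to order $|\X|/\eps^2$. So a choice of $n$ that is both independent of the prior and logarithmic in $|\X|$ has to be random.

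\section{Conclusion}\label{conc}

In the Bayesian model, accuracy without obfuscation is available under every prior. A randomly chosen sample size of order $\log|\X|\log q/(\delta\eps^4)$ allows the raw data to be published, and in the range \eqref{range} no open curator does better in the worst case. Under symmetric priors, every sample size beyond order $\eps^{-3}+\eps^{-2}\log q$ works, and the curator does not need to know the prior.

Several questions remain. Our lower bounds cover the stated ranges only. We do not know the optimal rate under arbitrary priors when $q$ is small, or under symmetric priors when both $q$ and $\delta$ are constant. We have not considered running time, which is known to be an obstacle for general priors \cite{NST}. Finally, it would be useful to know which smaller groups of symmetries still give guarantees independent of $|\X|$.

\end{document}
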